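# Learning the Switching Rate with Regret Logarithmic in the Experts' Disagreement

Claude

*Autonomous unpublished manuscript*

## Outline

- `Learn-α` [Monteleoni and Jaakkola, 2003] has regret $\frac12\log T+O(1)$ against the best `Fixed-share` algorithm in hindsight. We replace the horizon $T$ by a second-order measure of how much the experts disagree.
- Let $r_t$ be the range of the experts' losses in round $t$. On sequences with $\sum_t\min\{1,r_t^2\}\le V$, we show that the minimax regret is
$$\tfrac12\log V+\log\log\frac{eT}{V}\pm O(1).$$
This holds for any number of experts and all $\max\{1,(\log\log T)^2\}\le V\le T$.
- No choice of prior or discretization gives this rate. With two experts, every Bayesian mixture over switching rates has worst-case regret at least $\frac14\log(VT)-\log\log T-O(1)$.
- The upper bound comes from a new algorithm with the same order of running time as `Learn-α`. An untuned version needs no knowledge of $V$ and retains the guarantee $\frac12\log T+O(1)$ on all sequences.

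## Online Learning Framework

There are $n\ge2$ experts and a known horizon $T\ge3$. In round $t$ the learner chooses a distribution $q_t$ over the experts, as a function of the past. It then sees arbitrary losses $L(i,t)\in[0,\infty)$ and pays
$$L(q_t,t)=-\log(q_t\cdot x_t),\qquad x_t(i)=e^{-L(i,t)}.$$
Its cumulative loss is $L_T^{top}=\sum_tL(q_t,t)$.

Logarithms are natural, and all unspecified constants are absolute. We write $u$ for the uniform distribution and $|v|=\sum_iv(i)$. Products $v\circ x$ and square roots of vectors are taken coordinatewise.

## Related Work

- **Learning the switching rate.**
  - `Fixed-share` is due to [Herbster and Warmuth, 1998]. Continuous mixtures over its rate appear in [Volf and Willems, 1998] and [Vovk, 1999].
  - The Jeffreys mixture has regret $\frac12\log T+O(1)$ and takes $O(nT)$ time per round; see [Koolen and de Rooij, 2013].
  - `Learn-α` has the same regret in time $O(n\sqrt T)$. An explicit grid and a horizon-free variant are given in [de Rooij and van Erven, 2009].
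  - We know of no earlier second-order bound for this comparison class.
- **Data-dependent bounds for other comparison classes.**
  - Regret logarithmic in the variation [Hazan and Kale, 2009], or in the comparator's loss [Orabona et al., 2012], is known for exp-concave losses. These results do not apply here, because the loss of `Fixed-share` is not convex in its rate.
  - Second-order tracking bounds [Lu and Zhang, 2019], [Chen et al., 2021] compare with sequences of experts and have square-root form.
- **Ideas that we borrow.**
  - Controlling a maximum likelihood through Hellinger increments is classical [Ibragimov and Has'minskii, 1981].
  - Deriving predictions from a potential that dominates the comparator follows, for example, [Foster et al., 2018].
  - Tuning by the learner's own accumulated variance follows [Cesa-Bianchi et al., 2007].
  - Both lower bounds use versions of the summation argument of [Shtarkov, 1987].
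  - [Takeuchi and Barron, 2024] show that mixtures within a non-exponential family can miss the minimax constant term, and repair this by leaving the family. In our problem mixtures miss the leading term.

## Algorithms

Let $U$ be the $n\times n$ matrix with all entries $1/n$. For $\alpha\in[0,1]$, the transition matrix of `Fixed-share(α)` is
$$\Theta_\alpha=(1-\beta)I+\beta U,\qquad \beta=\frac{n\alpha}{n-1}.$$
Its diagonal entries are $1-\alpha$ and its other entries are $\alpha/(n-1)$. The algorithm keeps unnormalized weights
$$v_{1;\alpha}=u,\qquad v_{t+1;\alpha}=\Theta_\alpha(v_{t;\alpha}\circ x_t),$$
and predicts with $v_{t;\alpha}/|v_{t;\alpha}|$. Its cumulative loss $L_T(\alpha)$ satisfies
$$W(\alpha):=e^{-L_T(\alpha)}=|v_{T+1;\alpha}|=E_\alpha\prod_{t=1}^Tx_t(i_t)=\sum_{k=0}^{T-1}a_k\,\alpha^k(1-\alpha)^{T-1-k}.\tag{1}$$
Here $(i_t)$ is the Markov chain with matrix $\Theta_\alpha$ started from $u$, and the coefficients $a_k\ge0$ do not depend on $\alpha$.

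The *mixture algorithm* with prior $\mu$ on $[0,1]$ predicts with $q_t\propto\int v_{t;\alpha}\,d\mu(\alpha)$. Its cumulative loss is $-\log\int W\,d\mu$. `Learn-α` is the case in which $\mu$ is uniform on a finite grid.

## Regret

The regret is $L_T^{top}-L_T(\alpha^*)$, where $\alpha^*$ minimizes $L_T$ over $[0,1]$.

We measure the experts' disagreement in round $t$ by
$$h_t=\frac{\operatorname{Var}_{q_t}(\sqrt{x_t})}{q_t\cdot x_t}=1-\frac{(q_t\cdot\sqrt{x_t})^2}{q_t\cdot x_t},\qquad V_t=\sum_{s\le t}h_s.$$
Up to a factor of two, $h_t$ is the squared Hellinger distance between $q_t$ and its Bayesian update. We also use two quantities that depend on the data alone:
$$r_t=\max_iL(i,t)-\min_iL(i,t),\qquad Q_T=\sum_{t=1}^T\min\{1,r_t^2\}.$$

**Lemma 1:** *For any learner,*
$$h_t\le L(q_t,t)-\min_iL(i,t),\qquad h_t\le\tfrac14e^{r_t}\operatorname{Var}_{q_t}L(\cdot,t),\qquad h_t\le\min\{1,r_t^2\}.$$
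*In particular, $V_T\le Q_T\le T$ and $V_T\le L_T^{top}$.*

The lemmas and the two lower bounds are proved under Proof Details.

## Lower Bounds on Regret

The first bound applies to `Learn-α` with any discretization, and to every continuous mixture.

**Theorem 1:** *Let $n=2$ and $1\le V\le T$. For every prior $\mu$, which may depend on $T$ and $V$, there is a sequence with $Q_T\le V$ on which the mixture algorithm has regret at least*
$$\tfrac14\log(VT)-\log\log T-O(1).$$

The second applies to all learners.

**Theorem 2:** *Let $n\ge2$ and $\max\{1,(\log\log T)^2\}\le V\le T$. For every learner there is a sequence with $Q_T\le V$ on which its regret is at least*
$$\tfrac12\log V+\log\log\frac{eT}{V}-O(1).$$

At $V=T$, this recovers the fact that $\frac12\log T$ is optimal among bounds that depend on $T$ alone. We now match Theorem 2 throughout its range.

## Regret-Optimal Learning of α

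**Discretization.** We work with the log-odds $\theta=\log\frac{\alpha}{1-\alpha}$. Set
$$\theta_0=0,\qquad \theta_{j+1}=\theta_j+\frac{e^{\theta_j/2}}{10\sqrt T},$$
and stop at the first $m$ with $\theta_m\ge\log T$. Put $\theta_{-j}=-\theta_j$ and $\alpha_j=1/(1+e^{-\theta_j})$. This has the spacing of the Jeffreys prior up to constant factors, like the earlier grids.

For $-m\le j<m$, let $s_j$ be the length of the cell $I_j=[\theta_j,\theta_{j+1}]$. Then
$$s_j\le\frac1{10},\qquad \frac{e^{|\theta|/2}}{11\sqrt T}\le s_j\le\frac{e^{|\theta|/2}}{10\sqrt T}\quad\text{for all }\theta\in I_j.\tag{2}$$
Integrating $1/s_j$ over the cells gives $2m\le44\sqrt T$.

**Parameters.**

- A probability density $\pi$ on $\mathbb R$ such that $\log\pi$ is 1-Lipschitz. With $w_{-m-1}=w_m=0$, it defines
$$w_j=\int_{I_j}\pi,\qquad \bar w_j=\frac{w_{j-1}+w_j}{2},\qquad \kappa_j=\frac{w_j}{40s_j^2}.$$
- Numbers $\frac12\ge\delta_1\ge\delta_2\ge\dots>0$, where $\delta_t$ may depend on the rounds before $t$.

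**Distance from equilibrium.** For a distribution $p$, define the scaled triangular discrimination
$$G(p)=\frac14\sum_i\frac{(p_i-u_i)^2}{p_i+u_i}=\sum_i\frac{u_i^2}{p_i+u_i}-\frac12 .$$
On the simplex, the tangent plane of $G$ at $p$ is $p'\mapsto p'\cdot c(p)$, where
$$c_i(p)=G(p)+\sum_k\frac{p_k}{(1+np_k)^2}-\frac1{(1+np_i)^2}.$$
Note that $c_i(p)\ge-1$ and $p\cdot c(p)=G(p)$.

**Algorithm `Hellinger-α`.** Run `Fixed-share` at each rate $\alpha_{-m},\dots,\alpha_m$. In round $t$, write $v_j=v_{t;\alpha_j}$ and $p_j=v_j/|v_j|$. Predict with $q_t=z/|z|$, where
$$z(i)=\sum_{j=-m}^{m}\bar w_j\,v_j(i)\bigl(1+\delta_tc_i(p_j)\bigr)+\delta_t\sum_{j=-m}^{m-1}\kappa_j\Bigl(\sqrt{v_{j+1}(i)}-\sqrt{v_j(i)}\Bigr)^2.\tag{3}$$

- The prediction is a valid distribution, because $\delta_t\le\frac12$ gives
$$z(i)\ge\tfrac12\sum_j\bar w_jv_j(i)>0.\tag{4}$$
- Setting $\delta_t=0$ would give a mixture algorithm. The second sum adds weight where the likelihood changes quickly with $\alpha$, which is where a mixture underweights a narrow peak.
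- Each round takes $O(n\sqrt T)$ time and space.

## Technique for Regret Bounds

Let $H(v,v')=\|\sqrt v-\sqrt{v'}\|_2$. For a family $\mathbf v=(v_j)$ of positive vectors, with $p_j=v_j/|v_j|$, define
$$\Phi_\delta(\mathbf v)=\sum_j\bar w_j|v_j|\bigl(1+\delta G(p_j)\bigr)+\delta\sum_j\kappa_jH^2(v_j,v_{j+1}).$$
Write $\mathbf v_t=(v_{t;\alpha_j})_j$. The normalizer in (3) is then $|z|=\Phi_{\delta_t}(\mathbf v_t)$.

Observations change this potential by the learner's own likelihood, up to a second-order error.

**Lemma 2:** *For `Hellinger-α`,*
$$\Phi_{\delta_t}\bigl((v_{t;\alpha_j}\circ x_t)_j\bigr)\le\Phi_{\delta_t}(\mathbf v_t)\,(q_t\cdot x_t)\,(1+4\delta_th_t).$$

Transitions never increase it. They can separate neighboring rates only while the weights are away from $u$, and the resulting drop in $G$ pays for the separation. This step removes $T$ from the bound.

**Lemma 3:** *For every $\mathbf v$ and $\delta\ge0$,*
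$$\Phi_\delta\bigl((\Theta_{\alpha_j}v_j)_j\bigr)\le\Phi_\delta(\mathbf v).$$

Finally, the potential controls the likelihood of every rate. Let $\theta(\alpha)$ be the log-odds of $\alpha$, clipped to $[-\log T,\log T]$.

**Lemma 4:** *For $0<\delta\le\frac12$, $\alpha\in[0,1]$ and $\theta=\theta(\alpha)$,*
$$W(\alpha)\le\frac{e^7}{\pi(\theta)}\sqrt{\min\{1/\delta,\;Te^{-|\theta|}\}}\;\Phi_\delta(\mathbf v_{T+1}).$$

## Upper Bound on Regret of `Hellinger-α`

**Theorem 3:** *On every sequence, for every $\alpha\in[0,1]$ and $\theta=\theta(\alpha)$, `Hellinger-α` satisfies*
$$L_T^{top}-L_T(\alpha)\le4\sum_{t=1}^T\delta_th_t+\frac12\log\min\Bigl\{\frac1{\delta_T},\,Te^{-|\theta|}\Bigr\}+\log\frac1{\pi(\theta)}+7.$$

**Proof:** Initially all weight vectors equal $u$, so $\Phi_{\delta_1}(\mathbf v_1)=\sum_j\bar w_j\le1$. Put $\delta_{T+1}=\delta_T$. Since $\Phi_\delta$ is nondecreasing in $\delta$, Lemmas 2 and 3 give
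$$\Phi_{\delta_{t+1}}(\mathbf v_{t+1})\le\Phi_{\delta_t}(\mathbf v_t)\,e^{-L(q_t,t)+4\delta_th_t}.$$
Hence $\log\Phi_{\delta_T}(\mathbf v_{T+1})\le-L_T^{top}+4\sum_t\delta_th_t$. Now apply Lemma 4. $\square$

**Corollary 1 (minimax regret):** *Given $1\le V\le T$, let $R=\log(T/V)$ and choose*
$$\delta_t=\frac1{2V},\qquad \pi(\theta)=\frac{e^{-(|\theta|-R)_+/2}}{2R+4}.$$
*Whenever $V_T\le V$, and in particular whenever $Q_T\le V$,*
$$L_T^{top}-L_T(\alpha^*)\le\tfrac12\log V+\log\log\frac{eT}{V}+11.$$

**Proof:** The first term in Theorem 3 is at most 2. Also $\min\{2V,Te^{-|\theta|}\}\le2Ve^{-(|\theta|-R)_+}$. The regret is therefore at most $9+\frac12\log(2V)+\log(2R+4)$, and $2R+4\le4\log(eT/V)$. $\square$

**Corollary 2 (no tuning):** *Let $f(y)=(4+y)\log^2(4+y)$ and choose*
$$\delta_t=\frac1{f(V_{t-1})},\qquad \pi(\theta)=\frac1{2(2+|\theta|)^2}+\frac{e^{-|\theta|/\log T}}{4\log T}.$$
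*On every sequence and for every $\alpha\in[0,1]$,*
$$L_T^{top}-L_T(\alpha)\le\tfrac12\log(4+V_T)+\log\log(4+V_T)+\min\bigl\{2\log(2+|\theta(\alpha)|),\,\log\log T\bigr\}+14.$$
*The same algorithm also has regret at most $\frac12\log T+14$.*

**Proof:** Since $h_t\le1$, we have $\delta_t\le1/f(y-1)$ for $y\in[V_{t-1},V_t]$. Therefore
$$\sum_t\delta_th_t\le\int_0^\infty\frac{dy}{f(y-1)}=\frac1{\log3}<1.$$
Moreover $1/\delta_T\le f(V_T)$. For $|\theta|\le\log T$,
$$\log\frac1{\pi(\theta)}\le\min\{2\log(2+|\theta|)+\log2,\ \log\log T+\log(4e)\}.$$
Substituting in Theorem 3 gives the first claim. For the second, use the term $Te^{-|\theta|}$ in Theorem 3 together with $2\log(2+|\theta|)-|\theta|/2<2$. $\square$

## Summary and Future Work

- Theorem 2 and Corollary 1 determine the minimax regret under the constraint $Q_T\le V$ up to an absolute additive constant, for $V\ge\max\{1,(\log\log T)^2\}$.
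- Not knowing $V$ adds at most $2\log\log(4+V)+O(1)$ to the bound. We do not determine the exact price of this adaptivity.
- Second-order bounds for learning a full transition matrix are left open.

## Proof Details

### Proof of Lemma 1

Adding a constant to all losses in a round leaves each claim unchanged, so assume $\min_iL(i,t)=0$. Then $\sqrt{x_t}\ge x_t$, which gives $h_t\le1-q_t\cdot x_t\le L(q_t,t)$.

The map $\ell\mapsto e^{-\ell/2}$ is $\frac12$-Lipschitz on $[0,\infty)$, and $q_t\cdot x_t\ge e^{-r_t}$. This gives the second claim. For $r_t\le1$ it implies $h_t\le er_t^2/16\le r_t^2$, and $h_t\le1$ always holds. $\square$

### Proof of Lemma 2

Drop the index $t$. Take a positive vector $v$, and put $p=v/|v|$ and $\hat p=(p\circ x)/(p\cdot x)$. The error of the tangent plane is
$$G(\hat p)-\hat p\cdot c(p)=\sum_i\frac{u_i^2(\hat p_i-p_i)^2}{(p_i+u_i)^2(\hat p_i+u_i)}.$$
By Cauchy–Schwarz, $u_i(\sqrt{\hat p_i}+\sqrt{p_i})^2\le(\hat p_i+u_i)(u_i+p_i)$. So the error is at most $H^2(p,\hat p)$.

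Since $\sqrt{p\cdot x}\ge p\cdot\sqrt x$, for every real $a$ we have
$$(p\cdot x)H^2(p,\hat p)=2\,p\cdot x-2\sqrt{p\cdot x}\;(p\cdot\sqrt x)\le2\operatorname{Var}_p(\sqrt x)\le2\sum_ip_i\bigl(\sqrt{x(i)}-a\bigr)^2.$$
Consequently
$$|v\circ x|\,G(\hat p)\le\sum_iv(i)x(i)c_i(p)+2\sum_iv(i)\bigl(\sqrt{x(i)}-a\bigr)^2.$$

The other terms of $\Phi_\delta$ are linear in $x$, because
$$H^2(v\circ x,v'\circ x)=\sum_ix(i)\bigl(\sqrt{v(i)}-\sqrt{v'(i)}\bigr)^2.$$
Summing over $j$ and using (4) yields
$$\Phi_\delta\bigl((v_j\circ x)_j\bigr)\le z\cdot x+4\delta\sum_iz(i)\bigl(\sqrt{x(i)}-a\bigr)^2.$$
With $a=q\cdot\sqrt x$, the right side equals $|z|(q\cdot x)(1+4\delta h)$. $\square$

### Proof of Lemma 3

We use two standard facts. The function $H^2$ is jointly convex, and it does not increase when one stochastic matrix is applied to both arguments.

Fix a cell with length $s$ and mass $w$. Denote the quantities at its two ends by $\alpha,\beta,v,p$ and $\alpha',\beta',v',p'$. The potential is the sum over cells of
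$$\frac w2\Bigl[\,|v|+|v'|+\delta A+\frac{\delta}{20s^2}H^2(v,v')\Bigr],\qquad A=|v|G(p)+|v'|G(p').$$
Transitions preserve $|v|$ and $|v'|$. Let $\gamma=\min\{\alpha(1-\alpha),\alpha'(1-\alpha')\}$. It suffices to show that $A$ falls by at least $\gamma A$, while $H^2(v,v')$ rises by at most $20s^2\gamma A$.

*The fall in $A$.* Entrywise, $\Theta_\alpha\ge\gamma U$. Thus $\Theta_\alpha=(1-\gamma)\Lambda_0+\gamma U$ with $\Lambda_0$ doubly stochastic. Since $G$ sums one convex function over the coordinates, Jensen's inequality gives $G(\Lambda_0p)\le G(p)$. As $G(u)=0$, convexity gives $G(\Theta_\alpha p)\le(1-\gamma)G(p)$. The same holds at the other end.

*The rise in $H^2$.* Put $\varepsilon=(\beta'-\beta)/\gamma$. We have $d\alpha/d\theta=\alpha(1-\alpha)$, and the logarithm of this derivative is 1-Lipschitz in $\theta$. Hence $|\varepsilon|\le2se^s$, so $\varepsilon^2\le5s^2$ and $|\varepsilon|\le\frac14$.

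Entrywise, $\Theta_\alpha\ge\gamma(I+U)/2$. Also $\Theta_{\alpha'}-\Theta_\alpha=\gamma\varepsilon(U-I)$. So there is a single stochastic matrix $\Lambda$ with
$$\Theta_\alpha=(1-\gamma)\Lambda+\gamma\,\frac{I+U}2,\qquad \Theta_{\alpha'}=(1-\gamma)\Lambda+\gamma\bigl[(\tfrac12-\varepsilon)I+(\tfrac12+\varepsilon)U\bigr].$$
Define
$$y=\frac{p+u}2,\qquad y'=\frac{p'+u}2,\qquad y''=(\tfrac12-\varepsilon)p'+(\tfrac12+\varepsilon)u.$$
Convexity gives $H^2(y,y')\le\frac12H^2(p,p')$. Since $y''\ge y'/2$, we have $(\sqrt{y'_i}+\sqrt{y''_i})^2\ge p'_i+u_i$, and therefore
$$H^2(y',y'')\le\varepsilon^2\sum_i\frac{(p'_i-u_i)^2}{p'_i+u_i}=4\varepsilon^2G(p').$$
The triangle inequality now gives $H^2(y,y'')\le H^2(p,p')+8\varepsilon^2G(p')$. It follows that
$$H^2(\Theta_\alpha p,\Theta_{\alpha'}p')\le(1-\gamma)H^2(p,p')+\gamma H^2(y,y'')\le H^2(p,p')+40\gamma s^2G(p').$$
Exchanging the two ends gives the same bound with $G(p)$ in place of $G(p')$.

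Finally,
$$H^2(v,v')=\bigl(\sqrt{|v|}-\sqrt{|v'|}\bigr)^2+\sqrt{|v||v'|}\;H^2(p,p').$$
So $H^2(v,v')$ rises by at most
$$40\gamma s^2\sqrt{|v||v'|}\,\min\{G(p),G(p')\}\le20s^2\gamma A.\qquad\square$$

### Proof of Lemma 4

Write $v_j=v_{T+1;\alpha_j}$, $H_j=H(v_j,v_{j+1})$ and $\Phi=\Phi_\delta(\mathbf v_{T+1})$.

*Grid points.* Fix an index $k\le0$; the case $k>0$ is its mirror image. Let $\pi_0=\pi(\theta_k)/e$ and $J=\{j\ge k:\theta_j<\theta_k+\sqrt\delta\}$.

The cells $I_j$ for $j\in J$ exist because $\theta_m>1$. Their total length is at least $\sqrt\delta$, and they lie within distance 1 of $\theta_k$. Hence $w_j\ge\pi_0s_j$ for $j\in J$.

For $j\in J$, the triangle inequality gives $\sqrt{|v_k|}\le\sqrt{|v_j|}+\sum_{l=k}^{j-1}H_l$. By Cauchy–Schwarz,
$$|v_k|\le2|v_j|+2\sqrt\delta\sum_{l\in J}\frac{H_l^2}{s_l}.$$
Average over $j\in J$ with weights proportional to $s_j$. Then use $s_j\le2\bar w_j/\pi_0$ and $1/s_l\le40\kappa_l/\pi_0$ to obtain
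$$|v_k|\le\frac2{\sqrt\delta}\sum_{j\in J}s_j|v_j|+2\sqrt\delta\sum_{l\in J}\frac{H_l^2}{s_l}\le\frac{80\,\Phi}{\pi_0\sqrt\delta}.$$
We also have $\Phi\ge\bar w_k|v_k|\ge\pi_0s_k|v_k|/2$. Together with (2), these two bounds give
$$W(\alpha_k)\le\frac{80e}{\pi(\theta_k)}\sqrt{\min\{1/\delta,\;Te^{-|\theta_k|}\}}\;\Phi.\tag{5}$$

*Other rates.* Comparing (1) term by term shows that
$$W(\alpha)\le(1-\bar\alpha)^{-T}\,W(\bar\alpha)\qquad\text{for }\alpha\le\bar\alpha<1.\tag{6}$$
Take $\bar\alpha=1/(T+1)$, and argue symmetrically near $\alpha=1$. This shows that clipping the log-odds loses at most a factor $e$.

By (1), $\log W=\log\sum_ka_ke^{k\theta}-(T-1)\log(1+e^\theta)$. The first term is convex in $\theta$. By (2), the second derivative of $\log W$ on $I_j$ is therefore at least $-Te^{-|\theta|}\ge-1/(100s_j^2)$. So on each cell, $\log W$ exceeds its larger endpoint value by at most $1/800$.

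Apply (5) at that endpoint. Replacing $\theta_k$ by $\theta(\alpha)$ on the right side costs at most a factor $e^{0.15}$. The resulting constant is $80e^{2+0.15+1/800}<e^7$. $\square$

### Proof of Theorem 1

We may assume that $T$ exceeds an absolute constant, since the all-zero sequence has regret 0. Set
$$\eta=\tfrac1{10}\sqrt{V/T},\qquad N=\eta T\ge\tfrac1{10}\sqrt T,\qquad b=\Bigl\lceil\frac{2\log T}\eta\Bigr\rceil,\qquad K=\Bigl\lfloor\frac Tb\Bigr\rfloor.$$
Then $N/(3\log T)\le K\le N/(2\log T)$.

For $0\le k<K$, sequence $k$ consists of $k$ runs of length $b$, followed by one run of length $T-kb\ge b$. Within a run, one expert has loss 0 and the other has loss $2\eta$. The better expert alternates from run to run. Thus $Q_T=4\eta^2T\le V$.

Multiply every $x_t$ by $e^\eta$, which leaves the regret unchanged. Let $W_k(\alpha)$ be the resulting likelihood of sequence $k$, and let $W_k^*=\max_\alpha W_k(\alpha)$. We claim that, uniformly in $\alpha\in[0,1]$,
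$$\sum_{k<K}\frac{W_k(\alpha)}{W_k^*}=O(\sqrt N).\tag{7}$$
Integrating (7) against $\mu$ yields a $k$ with $\int W_k\,d\mu/W_k^*=O(\sqrt N/K)=O(\log T/\sqrt N)$. Since $N=\sqrt{VT}/10$, this proves the theorem.

*An estimate of $W_k$.* Let $X=\operatorname{diag}(e^\eta,e^{-\eta})$, let $F$ exchange the two coordinates, and let $\xi=(1,1)^\top/\sqrt2$. For $\alpha\le\frac12$, put $M=\Theta_\alpha^{1/2}X\Theta_\alpha^{1/2}$. The matrices $F$ and $\Theta_\alpha^{1/2}$ commute and both fix $\xi$, so
$$W_k(\alpha)=\xi^\top M^{T-kb}(FM^b)^k\xi.$$
In the basis $\xi$, $(1,-1)^\top/\sqrt2$, and with $\rho=1-2\alpha$,
$$F=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad M=\begin{pmatrix}\cosh\eta&\sqrt\rho\,\sinh\eta\\ \sqrt\rho\,\sinh\eta&\rho\cosh\eta\end{pmatrix}.$$
Let $\Delta=\sqrt{\alpha^2+(1-\alpha)^2\sinh^2\eta}$. The top eigenvalue $\lambda$ of $M$ and its unit eigenvector $\zeta$ satisfy
$$\lambda=(1-\alpha)\cosh\eta+\Delta\ge(1-\alpha)e^\eta,\qquad \sigma:=\zeta^\top F\zeta=\frac{\alpha\cosh\eta}\Delta\ge\alpha,\qquad (\zeta\cdot\xi)^2=\frac{1+\sigma}2.$$
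The other eigenvalue lies in $[0,e^{-2\eta}\lambda]$. So for $\ell\ge b$,
$$M^\ell=\lambda^\ell\bigl(\zeta\zeta^\top+\epsilon_\ell\,\zeta_\perp\zeta_\perp^\top\bigr),\qquad 0\le\epsilon_\ell\le T^{-4}.$$

Expand all $k+1$ powers of $M$ in $W_k/\lambda^T$. The main term is $\sigma^k(1+\sigma)/2$. A term that uses the second summand $j\ge1$ times retains at least $k-2j$ factors of $\sigma$. For $\alpha\ge1/T$, its absolute value is thus at most $T^{-4j}\sigma^{k-2j}\le T^{-2j}\sigma^k$. These terms total at most $(e^{1/T}-1)\sigma^k\le\sigma^k/4$. Hence
$$\tfrac14\lambda^T\sigma^k\le W_k(\alpha)\le\tfrac54\lambda^T\sigma^k\qquad\text{for }1/T\le\alpha\le\tfrac12.\tag{8}$$

*The case $3/T\le\alpha\le\eta$.* Let $y=\log\alpha$ and $g_k(y)=T\log\lambda+k\log\sigma$. Put
$$a=\frac\alpha\eta,\qquad S=\frac{\sinh\eta}\eta,\qquad B=\sqrt{a^2+(1-a\eta)^2S^2}.$$
Then $\sigma=a\cosh\eta/B$ and $\lambda=(1-a\eta)\cosh\eta+\eta B$.

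On the rectangle $(a,\eta)\in[0,3]\times[0,\frac1{10}]$, the functions $B$ and $\lambda$ are smooth and positive, and $\lambda=1$ when $\eta=0$. So $\log B$ and $(\log\lambda)/\eta$ are smooth there. Since $\partial_y=a\partial_a$ and $k\le N$, there are absolute constants $C_1,c_1>0$ such that, for $0<\alpha\le3\eta$,
$$|g_k'|,\ |g_k''|\le C_1N,\qquad g_{k+1}'-g_k'=\frac{(1-a\eta)S^2}{B^2}\ge c_1.$$

Move $y$ by $g_k'(y)/(C_1N)\in[-1,1]$. The new rate lies in $[1/T,3\eta]$, and $g_k$ grows by at least $g_k'(y)^2/(2C_1N)$. By (8),
$$\frac{W_k(\alpha)}{W_k^*}\le5\exp\Bigl(-\frac{g_k'(y)^2}{2C_1N}\Bigr).$$
The numbers $g_k'(y)$ form an arithmetic progression in $k$ with step at least $c_1$. Summing over $k$ gives (7).

*The case $\alpha<3/T$.* By (6), $W_k(\alpha)=O(W_k(3/T))$, so the previous case applies.

*The case $\alpha>\eta$.* Let $X_t=\operatorname{diag}(x_t)$, and group the product defining $W_k$ into factors $X_{t+1}^{1/2}\Theta_\alpha X_t^{1/2}$. Within a run, such a factor is symmetric with nonnegative entries. Its spectral norm is $\lambda(\alpha)$, given by the formula above for all $\alpha\in[0,1]$. Each of the $k$ factors between runs has norm at most $e^\eta$, and the two ends together contribute at most $e^\eta$.

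Differentiation gives $\lambda'(\alpha)\le1-\cosh\eta\le0$, and $\lambda(1)=1$. Also
$$\lambda(\eta)\le(1-\eta)(1+\eta^2)+\sqrt2\,\eta\le1+0.52\eta.$$
Therefore $W_k(\alpha)\le e^{0.52N+\eta K}$.

At the rate $\eta/10$ we have $\lambda\ge e^{0.89\eta}$ and $\sigma\ge1/20$. So (8) gives $W_k^*\ge\frac14e^{0.89N}20^{-K}$. Because $K\le N/(2\log T)$, the sum in (7) is at most $Ke^{-N/3}\le1$ for large $T$. $\square$

### Proof of Theorem 2

If $V$ is bounded by an absolute constant, then so is $T$, and the all-zero sequence suffices. Assume therefore that $V$ is large. We first show how to identify one of many rates by looking at the hidden chain at most $V$ times.

*Candidate rates.* Let $K=\lfloor\log_2(T/V)\rfloor$ and $d=40/\sqrt V$. For $k\in\{0,\dots,K\}$ and $a\in\{0,d,2d,\dots\}\cap[0,\frac12]$, take the rate with $1-\beta=\exp(-(1+a)2^{-k})$. The number of candidates is
$$N\ge\frac{(K+1)\sqrt V}{80}\ge\frac{\sqrt V}{160}\log\frac{eT}V.$$
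Under candidate $(k,a)$, whatever the history up to time $t$,
$$P(i_{t+g}\ne i_t)=(1-1/n)\bigl(1-e^{-(1+a)g2^{-k}}\bigr).\tag{9}$$
So successive looks spaced $g$ rounds apart give independent Bernoulli samples with this mean. The first look is at time 1.

*Finding $k$.* If $K\ge1$, use binary search with at most $b=\lceil\log_2(K+1)\rceil$ tests. To test whether $k\le k'$, take $\lfloor V/(3b)\rfloor$ samples with $g=2^{k'}$.

The quantity $(1+a)g2^{-k}$ is at least 1 if $k\le k'$, and at most $\frac34$ otherwise. The corresponding means (9) are separated by at least $\frac12(e^{-3/4}-e^{-1})>\frac1{20}$. Threshold the sample mean at the midpoint of this gap.

The assumption $V\ge(\log\log T)^2$ gives $b=O(\sqrt V)$. By Hoeffding's inequality, the probability that any test fails is at most $b\exp(-\lfloor V/(3b)\rfloor/800)$. This is at most $\frac14$ for large $V$.

*Finding $a$.* With the estimate $\hat k$, take $\lfloor V/2\rfloor\ge V/3$ further samples with $g=2^{\hat k}$. Output the $a$ whose mean is closest to the sample mean. If $\hat k=k$, the candidate means differ by at least $\frac12e^{-3/2}d\ge d/10$. By Chebyshev's inequality, the error probability is at most $300/(Vd^2)<\frac14$.

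The procedure thus identifies each candidate with probability at least $\frac12$. It always uses at most $1+5V/6\le V$ looks, and it ends by time $1+5T/6\le T$.

*From the procedure to loss sequences.* Each possible transcript $\tau$ of observed states defines a sequence. At a look, the observed expert has loss 0 and the others have loss $\log(nT)$. In all other rounds every loss is 0. Thus $Q_T\le V$.

The time of each look is determined by the earlier observations. At a look, the values $q_t\cdot x_t$ for the $n$ possible observations sum to at most $1+1/T$. In other rounds $q_t\cdot x_t=1$. Summing over the tree of transcripts gives
$$\sum_\tau e^{-L_T^{top}(\tau)}\le(1+1/T)^T\le e.$$

By (1), $W_\tau(\alpha)\ge P_\alpha(\tau)$. Evaluating each $W_\tau$ at the candidate output on $\tau$ gives
$$\sum_\tau\max_\alpha W_\tau(\alpha)\ge\sum_{\text{candidates }\alpha}P_\alpha(\text{the output is }\alpha)\ge\frac N2.$$
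Some transcript therefore has regret at least $\log\frac N{2e}$, which is the stated bound. $\square$

## Comparison of Upper Bounds

- The bound for `Learn-α` has the form $(T-1)\delta+\log m(\delta)$, with $\log m(\delta)\approx\frac12\log(1/\delta)$. For constant $\delta$, Theorem 3 gives
$$4V_T\,\delta+\tfrac12\log(1/\delta)+\log(1/\pi(\theta))+7.$$
The tradeoff is the same, with $V_T$ in place of $T$ and an added price for locating the scale of $\alpha$. Theorem 2 shows that such a price is necessary.
- For a fixed $\alpha\in(0,1)$, Corollary 2 bounds the regret against `Fixed-share(α)` in terms of $V_T$ and $\alpha$ alone, with no explicit dependence on $T$ or $n$.
- Lemma 1 and Corollary 2 give $V_T\le L_T(\alpha^*)+\frac12\log T+14$. The untuned algorithm therefore has the small-loss bound
$$L_T^{top}-L_T(\alpha^*)\le\tfrac12\log\bigl(1+L_T(\alpha^*)\bigr)+O(\log\log T).$$
- Suppose $n=2$ and all losses lie in $[0,T^{-a}]$, where $0<a\le\frac12$. The sequences in the proof of Theorem 1, with $V=T^{1-2a}$, are of this kind. Up to terms of order $\log\log T$:
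  - every mixture algorithm has worst-case regret at least $\frac{1-a}2\log T$;
  - `Hellinger-α` has regret at most $\frac{1-2a}2\log T$.

  The case $a=\frac12$ corresponds to bounded losses scaled by the learning rate $T^{-1/2}$. There the worst-case regret falls from order $\log T$ to at most $\log\log T+O(1)$.

## References

[Cesa-Bianchi et al., 2007] Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352.

[Chen et al., 2021] Chen, L., Luo, H., and Wei, C.-Y. (2021). Impossible tuning made possible: a new expert algorithm and its applications. In *Conference on Learning Theory*.

[de Rooij and van Erven, 2009] de Rooij, S. and van Erven, T. (2009). Learning the switching rate by discretising Bernoulli sources online. In *Artificial Intelligence and Statistics*, pages 432–439.

[Foster et al., 2018] Foster, D. J., Rakhlin, A., and Sridharan, K. (2018). Online learning: sufficient statistics and the Burkholder method. In *Conference on Learning Theory*.

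[Hazan and Kale, 2009] Hazan, E. and Kale, S. (2009). On stochastic and worst-case models for investing. In *Advances in Neural Information Processing Systems*, pages 709–717.

[Herbster and Warmuth, 1998] Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32:151–178.

[Ibragimov and Has'minskii, 1981] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

[Koolen and de Rooij, 2013] Koolen, W. M. and de Rooij, S. (2013). Universal codes from switching strategies. *IEEE Transactions on Information Theory*, 59(11). arXiv:1311.6536.

[Lu and Zhang, 2019] Lu, S. and Zhang, L. (2019). Adaptive and efficient algorithms for tracking the best expert. arXiv:1909.02187.

[Monteleoni and Jaakkola, 2003] Monteleoni, C. and Jaakkola, T. (2003). Online learning of non-stationary sequences. In *Advances in Neural Information Processing Systems*, pages 1093–1100.

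[Orabona et al., 2012] Orabona, F., Cesa-Bianchi, N., and Gentile, C. (2012). Beyond logarithmic bounds in online learning. In *Artificial Intelligence and Statistics*, pages 823–831.

[Shtarkov, 1987] Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3).

[Takeuchi and Barron, 2024] Takeuchi, J. and Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.

[Volf and Willems, 1998] Volf, P. A. J. and Willems, F. M. J. (1998). Switching between two universal source coding algorithms. In *Data Compression Conference*.

[Vovk, 1999] Vovk, V. (1999). Derandomizing stochastic prediction strategies. *Machine Learning*, 35:247–282.
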